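\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\bar\Phi}
\newcommand{\tO}{\tilde O}
\newcommand{\tX}{\tilde X}
\newcommand{\pen}{\operatorname{pen}}

\title{How False Selections Accumulate in the\\ Imputation-Consistency Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The imputation-consistency algorithm alternates random imputation with sparse
estimation, and it is recommended to be run with the penalty that one would use
on complete data. We determine when that penalty still controls false
selections. Let $\gamma$ be the fraction of missing information. If the selected
coefficients are fitted without shrinkage, the false selection rate grows with
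the iteration number $t$ like $(t/\sqrt{\log t})^{\gamma/(1+\gamma)}$. It levels
off at the rate of an observed-data test whose threshold is
$(\sqrt{1-\gamma}+\sqrt{1+\gamma})/2$ times the nominal one. Voting over
iterations does not repair this, while multiplying the $L_0$ penalty by
$2/(1+\sqrt{1-\gamma^2})$ does. For the minimax concave penalty with parameter
$a$, there is a phase transition at $a=(3-2\sqrt{1-\gamma})/(1+\gamma)$. Above
it, the complete-data rate is asymptotically exact at every iteration. Below it,
the rate is polynomially inflated. These results are proved for a sparse mean
vector, up to and including stationarity, and for linear regression with missing
Gaussian covariates, with polynomially many variables and iterations.
\end{abstract}

\section{Introduction}

When variables are selected from incomplete data, it is convenient to fill in the
missing values and call a complete-data method. The imputation-consistency (IC)
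algorithm of Liang et al.\ (2018), also known as imputation-regularized
optimization, does this repeatedly:
\begin{itemize}
\item {\bf I-step}: {\it Simulate the missing values from their conditional
distribution under the current estimate.}
\item {\bf C-step}: {\it Apply a consistent sparse estimator to the completed
data.}
\end{itemize}
For the C-step, Liang et al.\ offer two classes of methods: regularization, and
screening followed by a conventional fit such as maximum likelihood. They treat
the second class as a special case of the first, and they advise keeping the
complete-data penalty.

The iteration contains a feedback loop. Once a null variable has been selected,
the next imputation is drawn from a model in which that variable matters, so the
next completed dataset contains evidence for it. How long does such a mistake
survive, and is the complete-data penalty large enough to keep these mistakes
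from accumulating?

To our knowledge, existing theory does not answer this. Liang et al.\ (2018)
proved consistency in Euclidean norm under entropy and contraction conditions,
which leaves room for many small false coefficients. Zhang and Li (2026) used the
algorithm for inference on linear contrasts in Cox models with $p<n$. In fixed
dimension and without selection, the algorithm is stochastic EM (Celeux and
Diebolt, 1985). Nielsen (2000) showed that this chain is asymptotically a
Gaussian autoregression whose coefficient is the fraction of missing information;
see also Wang and Robins (1998). That autoregression is the starting point of our
analysis. For deterministic EM, Wang et al.\ (2015) and Yi and Caramanis (2015)
gave high-dimensional error bounds. Friedman (1997) placed model search inside
the EM iteration, and Jiang et al.\ (2015) proved selection consistency for such
a scheme over a finite class of models. Labouriau (2026) reports that a single
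stage of structural EM selects conservatively.

We find that random imputation can have the opposite effect, and that the two
classes of C-steps behave differently. For selection followed by an unshrunken
fit, we obtain the order of the false selection rate at every iteration, and the
exact correction that the penalty needs. For the minimax concave penalty (MCP;
Zhang, 2010), we locate the exact concavity at which a correction becomes
necessary. Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP with
$a\ge3/2$ need none, however much information is missing.

Section 2 describes the results for a sparse mean vector, Section 3 extends them
to regression with missing covariates, and Section 4 discusses their scope. The
formal statements and all proofs are in the Appendix.

\section{False Selections for a Sparse Mean Vector}

\subsection{The IC Chain}

Let $X_{ij}\sim N(\beta_j^*,1)$ be independent, $i\le n$, $j\le p$. In each
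column, $\gamma n$ entries are missing at positions independent of the data,
where $\gamma\in(0,1)$ is fixed. The C-step applies a thresholding rule $\eta$ to
each column sum divided by $\sqrt n$. We always assume that
\begin{itemize}
\item[(T)] $\eta$ is odd and nondecreasing, its zero set is
$[-\lambda,\lambda]$, and $|\eta(x)|\le|x|$.
\end{itemize}
The columns evolve independently. Fix one of them, let $z$ be the $z$-statistic
of its observed entries, and let $\theta_t$ be $\sqrt n$ times its estimate at
iteration $t$. The IC algorithm is then exactly
\begin{equation}\label{chain}
S_t=A+\gamma\theta_{t-1}+\sqrt\gamma\,\xi_t,\qquad \theta_t=\eta(S_t),\qquad
A=\sqrt{1-\gamma}\,z,
\end{equation}
where the $\xi_t$ are independent $N(0,1)$ variables, independent of $z$.

For a null column, $z\sim N(0,1)$. We start at the true value $\theta_0=0$ and
define
\[
P_t=\PP(\theta_t\ne0),\qquad
P_{t,w}=\PP(\theta_{t-w},\dots,\theta_t\text{ are nonzero and of one sign}).
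\]
Thus $P_{t,0}=P_t$, and $P_\infty=\lim_tP_t$ is the stationary rate. The
complete-data rate is $P_1=2\bP(\lambda)$, where $\bP$ is the standard normal
tail function. We are interested in large $\lambda$, typically
$\lambda^2=2r\log p$. On complete data, any $r>1$ excludes all null variables
with probability tending to one.

\subsection{Selection Followed by Maximum Likelihood}

An $L_0$ penalty, as in BIC or extended BIC (Chen and Chen, 2008), gives the hard
thresholding rule $\eta(x)=x1\{|x|>\lambda\}$. So does screening at level
$\lambda$ followed by maximum likelihood. Put
\[
\nu=\frac{\gamma}{1+\gamma},\qquad
\kappa=\frac{\sqrt{1-\gamma}+\sqrt{1+\gamma}}2\in(1/\sqrt2,\,1).
\]
Theorem \ref{hard} of the Appendix shows that, uniformly over $2\le t\le\infty$,
\begin{equation}\label{growth}
P_t\asymp\min\Big\{\bP(\lambda)\Big(\frac t{\sqrt{\log t}}\Big)^{\nu},\
\bP(\kappa\lambda)\Big\}.
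\end{equation}

The mechanism is as follows. While a variable is selected, its estimate follows
an autoregression. If the center of the autoregression lies $y$ standard
deviations above $\lambda$, the variable stays for about $1/\bP(y)$ iterations.
Among null variables that have just entered, $y$ is approximately
$N(0,1+\gamma)$. Their lifetimes therefore have a power tail of index
$1/(1+\gamma)<1$, and long-lived mistakes pile up. This resembles aging in the
trap model of Bouchaud (1992).

Voting does not remove these mistakes. When $t$ and $\lambda$ are large, almost
all false selections present at iteration $t$ were present throughout the last
ten iterations, which is the voting window of Liang et al.\ (2018, Section 4.2).
A majority vote over an infinitely long run selects, asymptotically, the
variables with $|z|>\kappa\lambda$. Hence the threshold $\lambda/\kappa$ is the
one that reproduces the observed-data test $|z|>\lambda$. Equivalently, the $L_0$
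penalty should be multiplied by
\begin{equation}\label{factor}
\kappa^{-2}=\frac2{1+\sqrt{1-\gamma^2}}<2.
\end{equation}
Without this correction, the Euclidean error of the averaged IC estimate can tend
to infinity in a problem where the complete-data estimator makes no error at all
(Corollary \ref{diverge}).

\subsection{Concave Penalties}

The MCP with parameter $a>1$ gives the rule
\[
\eta_a(x)=\operatorname{sign}(x)\min\Big\{|x|,\ \frac{a(|x|-\lambda)_+}{a-1}\Big\},
\]
which tends to hard thresholding as $a\downarrow1$. Put
\[
\kappa_a=\frac{\sqrt{1-\gamma}+\sqrt{(2a-1)(1+\gamma)}}2,\qquad
a_c=\frac{3-2\sqrt{1-\gamma}}{1+\gamma},
\]
so that $\kappa_a=1$ at $a=a_c$. Theorem \ref{mcp} shows that, as
$\lambda\to\infty$,
\[
\begin{cases}
P_t=(1+o(1))\,2\bP(\lambda)\ \text{ uniformly in }t, & a>a_c,\\[2pt]
P_\infty=\bP(\lambda)^{\kappa_a^2+o(1)}, & 1<a<a_c.
\end{cases}
\]
The first conclusion also holds for every rule that shrinks more than such an
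$\eta_a$. This covers Lasso and SCAD, whose rules lie below $\eta_2$ on
$[0,\infty)$. Since $a_c$ increases from $1$ to $3/2$ with $\gamma$, MCP keeps
its complete-data rate for all $\gamma$ if and only if $a\ge3/2$. Refitting the
selected coefficients before the next imputation turns each of these rules back
into hard thresholding.

\begin{table}[ht]
\centering
\caption{The constants as functions of the fraction of missing information.}
\vspace{2mm}
\begin{tabular}{lccccc}\hline
$\gamma$ & 0.25 & 0.5 & 0.75 & 0.9 & $\to1$\\ \hline
growth exponent $\nu$ & 0.200 & 0.333 & 0.429 & 0.474 & $1/2$\\
$L_0$ penalty factor $\kappa^{-2}$ & 1.016 & 1.072 & 1.204 & 1.393 & $2$\\
critical MCP parameter $a_c$ & 1.014 & 1.057 & 1.143 & 1.246 & $3/2$\\ \hline
\end{tabular}
\end{table}

\section{Variable Selection with Missing Covariates}

Consider $Y=X\beta^*+\epsilon$, where the entries of the $n\times p$ matrix $X$
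and of $\epsilon$ are independent $N(0,1)$. The entry $X_{ij}$ is missing when
$m_{ij}=1$. The $m_{ij}$ are independent Bernoulli$(\rho)$ variables,
$0<\rho<1$, independent of $(X,\epsilon)$. Only $\beta^*$ is unknown. The
algorithm is:
\begin{itemize}
\item {\it (I-step) Complete $X$ to $\tX$ by drawing the missing entries jointly,
given $Y$ and the observed entries, under $\beta^{(t-1)}$.}
\item {\it (C-step) Let $\beta^{(t)}$ minimize
$\frac12\|Y-\tX\beta\|^2+\sum_j\pen(\sqrt n\beta_j)$ over $\|\beta\|_0\le K$.
Optionally, refit its nonzero coefficients by least squares.}
\end{itemize}
Here $\pen$ is the $L_0$ penalty $\frac12\lambda^21\{u\ne0\}$, or the Lasso, SCAD
or MCP penalty at level $\lambda$ with a fixed shape parameter. The
\emph{associated rule} $\eta$ is the thresholding rule of $\pen$ if there is no
refit, and hard thresholding if there is one.

The fraction of missing information for a null coefficient is now
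\begin{equation}\label{gamma}
\gamma=1-(1-\rho)\,E\Big(1+\sum_jm_{1j}\beta_j^{*2}\Big)^{-1}.
\end{equation}
It can be far larger than $\rho$. With twenty strong predictors and $10\%$ of the
entries missing, it approaches $1-0.9^{21}\approx0.89$.

The coordinates now interact in both steps. Nevertheless, Theorem \ref{reg} shows
that false selections are counted as if they came from $p$ independent copies of
(\ref{chain}): their number is asymptotically Poisson with mean $pP_t$, or
equivalent to $pP_t$ when that mean diverges. This holds for $p$ and $t$
polynomial in $n$, from a start near $\beta^*$, as long as the count stays well
below $K$. For instance, take the $L_0$ penalty with $\lambda^2=2r\log p$ and run
$p^\tau$ iterations. The exponent of $p$ in the number of false selections is
\begin{equation}\label{exponent}
e(r,\tau)=1-r+\min\{\nu\tau,\ r(1-\kappa^2)\}.
\end{equation}
So for $1<r<\kappa^{-2}$, a chain started at $\beta^*$ itself loses selection
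consistency after about $p^{(r-1)/\nu}$ iterations. For $r\ge\kappa^{-2}$, it is
selection consistent at every polynomial time (Corollary \ref{phase}).

\section{Discussion}

The advice to keep the complete-data penalty is correct, in a strong sense, for
Lasso, SCAD and MCP with the customary $a=3$. It fails for best subset selection
and for select-then-refit methods, although all of these have the same false
selection rate, asymptotically, on complete data. The difference lies in what a
barely selected coefficient passes to the next I-step. Two remedies follow. One
can impute from the shrunken estimate and refit only at the end, or one can apply
the factor (\ref{factor}). Doubling the $L_0$ penalty suffices for every
$\gamma$, and no smaller factor does. As Table 1 shows, the correction is slight
when little information is missing.

The regression theorem assumes independent covariates, a known noise variance and
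a local start, and it does not describe the stationary law. Correlated designs,
graphical models, data-driven choices of $\lambda$ and the boundary case $a=a_c$
are not treated here.

\appendix
\section*{Appendix}

In Parts 1 and 2, $c$ and $C$ are positive constants that do not depend on
$\lambda$ or $t$, and $\asymp$ means equality up to such constants. We write
$\PP_A$ for probability given $A$, and $\phi$ for the standard normal density.

Given $A$, the chain $S_t$ is ergodic. Indeed,
$E(|S_t|\mid S_{t-1})\le\gamma|S_{t-1}|+|A|+1$, and the transition density is
bounded below on compact sets. Bounds that are uniform in $t$ therefore extend to
$t=\infty$. By (T), the path of (\ref{chain}) is nondecreasing in $A$, in
$\theta_0$ and in each $\xi_s$. Let
\[
Q_k=\PP_A(\theta_1>0,\dots,\theta_k>0).
\]
Decomposing according to the last time at which $\theta_s\le0$, and using
monotonicity, gives
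\begin{equation}\label{last}
\PP_A(\theta_t>0,\ \theta_s\le0\text{ for some }s\in[t-w,t])\le\sum_{k=1}^wQ_k,
\qquad w\le t.
\end{equation}
The $k$th term bounds the probability that this last time is $t-k$. For $w=t$,
the left side is $\PP_A(\theta_t>0)$.

\paragraph{1. Proof of the growth law for hard thresholding.}

Let $y_*=\lambda\sqrt{\gamma(1+\gamma)}/(2\kappa)$ and $T_*=1/\bP(y_*)$.

\begin{theorem}\label{hard}
Let $\eta$ be hard thresholding, and let $\lambda$ be sufficiently large.
\begin{itemize}
\item[(i)] Relation (\ref{growth}) holds uniformly over $2\le t\le\infty$. Its
two terms are of the same order at $t\asymp T_*$.
\item[(ii)] For $2\le w<t<\infty$, we have
$P_t-P_{t,w}\le C\bP(\lambda)(w/\sqrt{\log w})^\nu$. For $2\le t\le T_*/2$, we
have $P_{t,\lfloor t/2\rfloor}\asymp P_t$.
\item[(iii)] Let $b_\lambda\to\infty$ as $\lambda\to\infty$. Given $z$, the
stationary probability of $\theta\ne0$ tends to $0$ uniformly over
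$|z|\le\kappa\lambda-b_\lambda/\lambda$. The stationary probability of
$z\theta>0$ tends to $1$ uniformly over $|z|\ge\kappa\lambda+b_\lambda/\lambda$.
\end{itemize}
\end{theorem}

Part (iii) is conditional on the data, so it applies to non-null columns too. We
first record two hitting estimates of a standard type.

\begin{lemma}\label{ar}
Let $V_k=\gamma V_{k-1}+\sqrt{1-\gamma^2}\,\xi_k$ and
$\tau_y=\min\{k\ge0:V_k\le-y\}$, where $y\ge0$.
\begin{itemize}
\item[(a)] If $V_0=v$, then $E\tau_y\le v_++C/\bP(y)$.
\item[(b)] If $V_0\ge-y$, then
$\PP(V_1,\dots,V_N>-y)\ge\exp\{-2N\bP(y)-Cye^{-cy^2}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $F(v)=(v+C)1\{v>0\}$. If $C$ is large, then for all $v>0$,
\[
EF(V_1)\le\gamma v+1+C-C\bP\big(\gamma v/\sqrt{1-\gamma^2}\big)\le F(v)-1.
\]
Hence $E\tau_0\le v_++C$. For the stationary process, the identity of Plackett
(1954) gives
\[
\operatorname{cov}(1\{V_0\le-y\},1\{V_k\le-y\})
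=\int_0^{\gamma^k}\frac{e^{-y^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du
\le C\gamma^k\bP(y),\qquad k\ge1.
\]
The number of visits to $(-\infty,-y]$ in $N$ steps thus has mean $N\bP(y)$ and
variance at most $CN\bP(y)$. For some $N\le C/\bP(y)$, Chebyshev's inequality
makes the probability of no visit at most $1/4$. A stationary start is positive
with probability $1/2$. By monotonicity, the probability of no visit from any
$V_0\le0$ is therefore at most $1/2$.

After time $\tau_0$, run successive trials, each consisting of $N$ steps followed
by a wait until $V\le0$. Given the past, a trial has expected length at most
$N+C$ and contains a visit with probability at least $1/2$. This proves (a).

(b) We may take $V_0=-y$. Then $\PP(V_k\le-y)=\bP(c_ky)\le1/2$, where
$c_k^2=(1-\gamma^k)/(1+\gamma^k)$. Also
$\bP(c_ky)\le\bP(y)+(1-c_k)y\phi(c_1y)$, and $\sum_k(1-c_k)<\infty$. The events
$\{V_k>-y\}$ are increasing in the $\xi$'s, so their intersection has probability
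at least the product of their probabilities (Harris, 1960). Finally,
$1-u\ge e^{-2u}$ on $[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Define the entry and exit levels
\[
x=\frac{\lambda-\sqrt{1-\gamma}\,z}{\sqrt\gamma},\qquad
y=\sqrt{\frac{1+\gamma}\gamma}\,\big(z-\sqrt{1-\gamma}\,\lambda\big).
\]
Then $Q_1=\bP(x)$. Put $V_t=\sqrt{(1-\gamma^2)/\gamma}\,\{S_t-A/(1-\gamma)\}$. We
have $\theta_t>0$ exactly when $V_t>-y$, and in that case $V_{t+1}$ follows the
recursion of Lemma \ref{ar}.

\emph{Bounds given $z$.} If $x\ge0$, the overshoot $V_1+y$ has bounded mean given
that it is positive. So Lemma \ref{ar}(a) yields
\begin{equation}\label{up}
\sum_{k=1}^wQ_k\le\bP(x)\min\{w,\ C/\bP(y)\},\qquad x\ge0.
\end{equation}
When $y<0$, we apply the lemma at level $0$. This is legitimate because $V_t+y$
follows the same recursion with an additional negative drift $(1-\gamma)y$.

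Next let $y\ge0$, so that $A\ge(1-\gamma)\lambda$. For $N\ge1$ and $t\ge N+w$, we
claim that
\begin{equation}\label{low}
\PP_A(\theta_{t-w},\dots,\theta_t>0)\ge
\big\{1-e^{-N\bP(x)}-CN\bP(\lambda/\sqrt\gamma)\big\}
\exp\{-2(N+w)\bP(y)-Cye^{-cy^2}\}.
\end{equation}
By monotonicity, symmetry, (\ref{last}) and (\ref{up}),
\[
\PP_A(\theta_s<0)\le\PP_{A=0}(\theta_s>0)\le C\bP(\lambda/\sqrt\gamma).
\]
If $\theta_{s-1}\ge0$ and $\xi_s>x$, then $\theta_s>0$. So the first factor in
(\ref{low}) is a lower bound for the probability that $\theta_s>0$ for some
$s\in(t-w-N,t-w]$. Applying Lemma \ref{ar}(b) at the first such time proves the
claim. Note that $x\le\sqrt\gamma\lambda$ here, so
$\bP(\lambda/\sqrt\gamma)\le e^{-c\lambda^2}\bP(x)$.

\emph{Integration over $z$.} Direct calculation gives
\[
z^2+x^2=\lambda^2+(1-\nu)y^2,\qquad\text{and}\qquad
x=y=y_*\ \text{ at }z=\kappa\lambda.
\]
In particular, $\nu y_*^2=(1-\kappa^2)\lambda^2$. For $z\le\lambda$ we have
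$x\ge c\lambda$, so Mills' ratio gives
\begin{equation}\label{tilt}
\phi(z)\bP(x)\,dz\le C\bP(\lambda)e^{-(1-\nu)y^2/2}\,dy .
\end{equation}
The reverse inequality holds, with another constant, for $0\le z\le\lambda$.

Put $D(u)=\bP(\lambda)e^{\nu u^2/2}$, and define $y_t\ge0$ by $\bP(y_t)=1/t$ for
$t\ge2$. Since $\bP(u)\asymp e^{-u^2/2}/(1+u)$ for $u\ge0$,
\[
D(y_t)\asymp\bP(\lambda)(t/\sqrt{\log t})^\nu,\qquad
D(y_*)\asymp\bP(\kappa\lambda),
\]
and, for all $u\ge0$,
\begin{equation}\label{int}
\int_{-\infty}^u\frac{e^{-(1-\nu)y^2/2}}{\bP(y)}\,dy
+\frac1{\bP(u)}\int_u^\infty e^{-(1-\nu)y^2/2}\,dy\le Ce^{\nu u^2/2}.
\end{equation}

Integrate (\ref{last}) over $z\le\lambda$, using (\ref{up}), (\ref{tilt}) and
(\ref{int}) with $u=y_w$. The region $z>\lambda$ contributes at most
$\bP(\lambda)$. By symmetry, we obtain $P_t-P_{t,w}\le CD(y_w)$ and
$P_t\le CD(y_t)$. If we split at $z=\kappa\lambda$ instead, and use the first
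integral in (\ref{int}) with $u=y_*$, we obtain $P_t\le CD(y_*)$.

For the lower bound, take $M=\min(t,\lfloor T_*/2\rfloor)$,
$w=\lfloor M/2\rfloor$ and $N=M-w$. Consider the interval of $y$ on which
$1/(2M)\le\bP(y)\le1/M$. It has length of order $1/(1+y_M)$, and on it
$0\le y\le y_*\le x$. Hence $M\bP(x)\le M\bP(y)\le1$ there, and the right side of
(\ref{low}) is at least $cM\bP(x)$. The reverse of (\ref{tilt}) gives
\[
P_t\ge P_{t,w}\ge\frac{cM\bP(\lambda)e^{-(1-\nu)y_M^2/2}}{1+y_M}
\ge cD(y_M)\ge c\min\{D(y_t),D(y_*)\}.
\]
This proves (i) and (ii).

For (iii), by monotonicity and symmetry it suffices to study the event $\theta>0$
at $z=\kappa\lambda\pm b_\lambda/\lambda$, with $b_\lambda\le\log\lambda$. At
these points, $\bP(x)/\bP(y)\sim\exp(\pm b_\lambda\sqrt{1+\gamma})$. For the
minus sign, use (\ref{up}). For the plus sign, use (\ref{low}) with $w=0$ and
$N=\lfloor\{\bP(x)\bP(y)\}^{-1/2}\rfloor$. Then $N\bP(y)\to0$, while $N\bP(x)$
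tends to infinity at most polynomially in $\lambda$, so both factors tend to one.
\end{proof}

\begin{corollary}\label{diverge}
In the model of Section 2.1, let $\beta^*=0$ and $p=\lfloor n^\omega\rfloor$, and
use hard thresholding with $\lambda^2=2r\log p$. Suppose that $1<r<\kappa^{-2}$
and $\omega(1-r\kappa^2)>1$. Then the complete-data estimator equals $\beta^*$
with probability tending to one, whereas
$\|\lim_{T\to\infty}T^{-1}\sum_{t\le T}\beta^{(t)}-\beta^*\|\to_p\infty$.
\end{corollary}

\begin{proof}
The first claim follows from $p\bP(\lambda)\to0$. Suppose that
$z\ge\kappa\lambda+1$. By Theorem \ref{hard}(iii), the positive part of $\theta$
has stationary mean at least $(1-o(1))\lambda$. The negative part is dominated by
that of the chain with $A=0$, which has bounded mean. So the time average of
$\beta_j^{(t)}$ is at least $\lambda/(2\sqrt n)$ in every such column. The number
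of such columns is binomial with mean $p^{1-r\kappa^2+o(1)}\gg n$.
\end{proof}

\noindent{\bf Remark R1} {\it (On the entropy condition).} In this model, the
population map of the algorithm is $\beta\mapsto\beta^*+\gamma(\beta-\beta^*)$, a
global contraction. Corollary \ref{diverge} does not contradict Theorem 4 of
Liang et al.\ (2018), whose condition (A2) excludes an unrestricted parameter
space. It shows that (A2) cannot be replaced by consistency of the C-step on
complete data.

\paragraph{2. Proof of the phase transition for concave penalties.}

\begin{theorem}\label{mcp}
Fix $a>1$ and let $\lambda\to\infty$.
\begin{itemize}
\item[(i)] Suppose that $a>a_c$, that $\eta$ satisfies (T), and that
$\eta\le\eta_a$ on $[0,\infty)$. Then $P_t/P_1\to1$ and $P_{t,1}/P_1\to0$,
uniformly in $t$.
\item[(ii)] Suppose that $a<a_c$ and $\eta=\eta_a$. Then
$\sup_tP_t\le\exp\{-(\kappa_a^2-o(1))\lambda^2/2\}$. For a constant
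$I_*=I_*(a,\gamma)$, the matching lower bound holds uniformly over
$e^{I_*\lambda^2/2}\le t\le\infty$.
\end{itemize}
\end{theorem}

The proof compares the costs of entering and leaving the selected state, in the
spirit of Freidlin--Wentzell theory; see Kifer (1990) for its discrete-time form.
We derive the required estimates directly.

\begin{proof}
The number $\kappa_a$ increases with $a$ and equals $(1-\gamma)^{-1/2}>1$ at
$a=1/(1-\gamma)$. So $a_c<1/(1-\gamma)$. Since $\eta_a$ decreases with $a$ on
$[0,\infty)$, we may assume in both parts that $a<1/(1-\gamma)$. Then
\[
g=\frac{\gamma a}{a-1}>1,\qquad h=\frac{g+1}{g-1}>1,\qquad
\sigma^2=\frac1{1-\gamma^2}+\frac1{g^2-1}>0.
\]
Rescale by $\mu=A/\lambda$, $v_t=S_t/\lambda$ and
$u_t=\sqrt\gamma\,\xi_t/\lambda$. The chain becomes $v_t=f(v_{t-1})+u_t$, where
$f(v)=\mu+\gamma\eta(\lambda v)/\lambda$. Put $v^\circ=(g-\mu)/(g-1)$ and
$v^+=\mu/(1-\gamma)$. Then
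\begin{equation}\label{lines}
f(v)\le\min\{v^\circ+g(v-v^\circ),\ v^++\gamma(v-v^+)\},\qquad v\ge1.
\end{equation}
When $\eta=\eta_a$, $f$ equals the first line on $[1,a]$ and the second on
$[a,\infty)$.

The event $|\mu|>1$ has probability
$2\bP(\lambda/\sqrt{1-\gamma})=o(\bP(\lambda))$, so we consider $|\mu|\le1$. We
have $|v_t|\le(1-\gamma)^{-1}+\sum_{i<t}\gamma^i|u_{t-i}|$. Hence for each $D$
there is a $B$ such that
\begin{equation}\label{tail}
\sup_t\PP_A(|v_t|>B)\le e^{-D\lambda^2}.
\end{equation}
Define the entry and exit costs
\[
I_+(\mu)=\frac{h(1-\mu)^2}\gamma,\qquad
I_-(\mu)=\frac{(v^+-v^\circ)_+^2}{\gamma\sigma^2}
=\frac{h(1-\gamma^2)}{\gamma(2a-1)}\Big(\frac\mu{1-\gamma}-a\Big)_+^2.
\]
The last equality uses $(g-1)(v^+-v^\circ)=(g-\gamma)(v^+-a)$ and
$(g+\gamma)/(g-\gamma)=2a-1$. On $[-1,1]$, $I_+$ is decreasing and $I_-$ is
nondecreasing. They meet at one point $\mu_*\in(a(1-\gamma),1)$, and solving the
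resulting linear equation gives $\mu_*=\sqrt{1-\gamma}\,\kappa_a$. Let $I_*$ be
their common value.

\emph{Step 1: entry is rare.} If $v_1,\dots,v_k>1$, the first line in
(\ref{lines}) gives $0<v_k-1\le\sum_{i=1}^kg^{k-i}(\mu-1+u_i)$. Therefore
\begin{equation}\label{Qk}
Q_k\le\bP\big(\sqrt{h_k/\gamma}\,(\lambda-A)\big),\qquad
h_k=h\,\frac{g^k-1}{g^k+1}.
\end{equation}
Here $h_2>1$ and $h_k\uparrow h$. Averaging over $A\sim N(0,1-\gamma)$ gives
\[
EQ_1=\bP(\lambda),\qquad
EQ_2\le\bP\big(\lambda/\sqrt{1-\gamma+\gamma/h_2}\big)=o(\bP(\lambda)).
\]

\emph{Step 2: selections end.} Fix a small $\delta>0$ and let
$M=\lceil\exp\{(I_-(\mu)+2\delta)\lambda^2/2\}\rceil$. We claim that, for large
$\lambda$ and uniformly in $|\mu|\le1$ and $t>M$,
\begin{equation}\label{long}
\PP_A(\theta_{t-M},\dots,\theta_t>0)\le e^{-\lambda^2}.
\end{equation}
By (\ref{tail}), we can choose $B$ so that $v_s\le B$ throughout this window,
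except with probability $e^{-2\lambda^2}$. Consider a block of $2\ell$ steps,
indexed from $0$, on which $v_0\le B$ and all states exceed $1$. Apply the second
line of (\ref{lines}) for $\ell$ steps and then the first line for $\ell$ steps.
This gives
\[
\sum_{i=1}^\ell\gamma^{\ell-i}u_i+\sum_{i=1}^\ell g^{-i}u_{\ell+i}
>-(v^+-v^\circ)-\gamma^\ell(B-v^+)-g^{-\ell}(v^\circ-1).
\]
The left side is a centered normal variable, and $\lambda^2$ times its variance
tends to $\gamma\sigma^2$ as $\ell\to\infty$. For a large fixed $\ell$, the
inequality therefore fails with probability at least
$\exp\{-(I_-(\mu)+\delta)\lambda^2/2\}$. The window contains
$\lfloor M/(2\ell)\rfloor$ blocks with independent noises. The inequality holds
in all of them with probability at most $\exp(-ce^{\delta\lambda^2/2})$, which
proves (\ref{long}).

\emph{Step 3: upper bounds, and part (i).} By (\ref{Qk}), there is a fixed $k$
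with $Q_k\le\exp\{-(I_+(\mu)-\delta)\lambda^2/2\}$ for all $|\mu|\le1$. The
sequence $Q_k$ is nonincreasing. The decomposition behind (\ref{last}) and the
bound (\ref{long}) thus give
\begin{equation}\label{two}
\PP_A(\theta_{t-1}>0,\theta_t>0)\le kQ_2+e^{-\lambda^2}
+2\exp\{-[(I_+-I_-)_+-3\delta]\lambda^2/2\}.
\end{equation}
Moreover, $\PP_A(\theta_t>0)$ exceeds the left side by at most $Q_1$. After
integration over $\mu$, the last term has exponent $\min_{|\mu|\le1}F(\mu)-3\delta$,
where
\[
F(\mu)=\frac{\mu^2}{1-\gamma}+\{I_+(\mu)-I_-(\mu)\}_+.
\]
For $\mu\le a(1-\gamma)$, we have $I_-=0$ and $F\ge(1-\gamma+\gamma/h)^{-1}>1$.
For $\mu\ge\mu_*$, we have $F\ge\kappa_a^2$. In between, $F$ is a quadratic with
leading coefficient
\[
\frac1{1-\gamma}+\frac h\gamma\Big\{1-\frac{1+\gamma}{(1-\gamma)(2a-1)}\Big\}
=-\frac{\gamma+2a-2}{\gamma(1-\gamma)(2a-1)}<0,
\]
so its minimum there is at an endpoint. Consequently,
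\[
\min F\ge\min\{\kappa_a^2,\ (1-\gamma+\gamma/h)^{-1}\}.
\]
As $\delta$ is arbitrary, this proves the upper bound in (ii).

If $a>a_c$, then $\min F>1$. So $P_{t,1}=o(P_1)$ and $P_t\le(1+o(1))P_1$,
uniformly in $t$. For $A\ge0$, the bound (\ref{two}) at $\mu=0$ also shows that
$\PP_A(\theta_{t-1}<0)\le\PP_{A=0}(\theta_{t-1}>0)=o(1)$. Hence
\[
P_t\ge(2-o(1))\,E[Q_11\{A\ge0\}]
\ge(2-o(1))\{\bP(\lambda)-\bP(\lambda/\sqrt\gamma)\},
\]
which completes (i).

\emph{Step 4: the chain reaches $v^+$.} Now let $\eta=\eta_a$ and fix
$\mu\in(\mu_*,1)$. Then $1<v^\circ<a<v^+$ and $I_+(\mu)<I_*<I_-(\mu)$. Choose
$\delta>0$ so small that $v^\circ+\delta<a<v^+-\delta$ and
\[
I':=\frac{(v^+-v^\circ-2\delta)^2}{\gamma\sigma^2}>I_*.
\]
Consider the last $M=\lceil e^{I_*\lambda^2/2}\rceil$ iterations up to time $t$.
By (\ref{tail}), there is a $B$ such that $v_s\ge-B$ throughout this window with
probability $1-o(1)$.

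We construct a finite sequence of noise values that takes $-B$ to a point above
$v^+-\delta$ at cost $\sum u_i^2/\gamma<I_*$. With zero noise, the path from $-B$
reaches $\mu$ in finitely many steps. From $\mu$, the values
$u_i=(1-\mu)(g+1)g^{-i}$ produce the path $v_i=v^\circ-(v^\circ-1)g^{-i}$, at
total cost $I_+(\mu)$. Stop this sequence after many steps and cross $v^\circ$
with one arbitrarily small push. With zero noise the path then converges to
$v^+$.

By continuity and monotonicity of $f$, an open neighborhood of this noise
sequence takes every starting point $v\ge-B$ above $v^+-\delta$. That
neighborhood has probability at least $e^{-I''\lambda^2/2}$ for some $I''<I_*$.
Cutting the window into blocks, we see that the chain exceeds $v^+-\delta$ within
the window with probability $1-o(1)$.

\emph{Step 5: the chain stays above $v^\circ$.} Consider any path that starts at
or above $r_0=v^+-\delta$ and is stopped on first reaching
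$(-\infty,v^\circ+\delta]$. Let $r_1>\dots>r_k$ be its successive record lows
below $r_0$, and let $u_{(i)}$ be the noise in the step that produces $r_i$. By
monotonicity, $r_i\ge f(r_{i-1})-|u_{(i)}|$. Let $j$ be the first index with
$r_j\le a$. Using the second line of (\ref{lines}) for $i\le j$ and the first for
$i>j$, we obtain
\[
v^+-r_j\le\delta+\sum_{i\le j}\gamma^{j-i}|u_{(i)}|,\qquad
r_j-v^\circ\le\delta+\sum_{i>j}g^{j-i}|u_{(i)}|.
\]
Adding these and applying the Cauchy--Schwarz inequality shows that the path has
cost at least $I'$.

On $[v^\circ+\delta,v^+-\delta]$ we have $f(v)-v\ge c>0$. A path that stays in
this interval for $\ell$ steps thus has cost at least
$(c\ell-v^+)^2/(\gamma\ell)$, which exceeds $I'$ for a large fixed $\ell$. Now
follow a descent to $v^\circ+\delta$ from its last visit to
$[v^+-\delta,\infty)$. Either it takes at most $\ell+1$ steps, or it stays in the
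interval for $\ell$ steps. In both cases, some $\ell+1$ consecutive noises have
cost at least $I'$. Within the window, this has probability at most
$M\,\PP(\chi^2_{\ell+1}\ge I'\lambda^2)\to0$.

Thus $\PP_{A=\mu\lambda}(\theta_t>0)\to1$, uniformly over $t\ge M$. By
monotonicity in $A$, $P_t\ge\bP(\mu\lambda/\sqrt{1-\gamma})$ for large $\lambda$.
Letting $\mu\downarrow\mu_*$ proves the lower bound in (ii).
\end{proof}

\paragraph{3. Proof of the results for regression.}

For the model and algorithm of Section 3, we assume:
\begin{itemize}
\item[(C1)] The number $\rho$, the support $J\ne\emptyset$ of $\beta^*$, and the
vector $\beta_J^*$ do not depend on $n$.
\item[(C2)] $p=\lfloor n^\omega\rfloor$ with $\omega>0$, $K=\lfloor
n^\alpha\rfloor$ with $0<\alpha<1/2$, and $\lambda^2\asymp\log n$.
\item[(C3)] The initial value $\beta^{(0)}$ is a function of the observed data.
With probability tending to one, it is supported on $J$ and satisfies
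$\sqrt n\|\beta^{(0)}-\beta^*\|_\infty\le\log n$.
\end{itemize}
Let $N_{t,w}$ be the number of $j\notin J$ for which
$\beta_j^{(t-w)},\dots,\beta_j^{(t)}$ are nonzero and of one sign. Let $P_{t,w}$
refer to (\ref{chain}), with the associated rule $\eta$ and with $\gamma$ given
by (\ref{gamma}).

\begin{theorem}\label{reg}
Assume (C1)--(C3). Let $0\le w<t$ depend on $n$, with $t$ bounded by a power of
$n$. Suppose that $p\max_{s\le t}P_s\le n^{\alpha-\delta}$ for some $\delta>0$.
Then, with probability tending to one, all of $J$ is selected at every iteration
up to $t$. Moreover:
\begin{itemize}
\item[(i)] if $pP_{t,w}\to\Lambda\in[0,\infty)$, then $N_{t,w}$ converges in
distribution to Poisson$(\Lambda)$;
\item[(ii)] if $pP_{t,w}\to\infty$, then $N_{t,w}/(pP_{t,w})\to_p1$.
\end{itemize}
\end{theorem}

Hard thresholding is discontinuous and $t$ may exceed $n$, so one-step errors
cannot simply be added up. We use monotonicity to convert them into a single
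small shift of $A$.

\begin{proof}
Write $L=\log n$, $\theta=\sqrt n\beta$ and $\theta^*=\sqrt n\beta^*$, and let
\[
\mathcal B=\{\beta:\|\beta\|_0\le K,\ \|\theta-\theta^*\|_\infty\le L^2\}.
\]
Call an event \emph{overwhelming} if its complement has probability $O(n^{-D})$
for every $D$. We write $\tO(x)$ for a quantity that is bounded by $L^Cx$ on an
overwhelming event, simultaneously for all indices, all iterations up to $t$ and
all $\beta\in\mathcal B$.

We use two standard facts. By Bernstein's inequality, polynomially many averages
of $n$ independent, uniformly sub-exponential variables are all within
$L/\sqrt n$ of their means, with overwhelming probability. Also, the singular
values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of
$\sqrt n$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

\emph{Step 1: the I-step.} At each iteration, draw fresh independent standard
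normal variables $G_{ij}$, $0\le j\le p$. Put
$X^G_{ij}=(1-m_{ij})X_{ij}+m_{ij}G_{ij}$ and
\[
d_i(\beta)=1+\sum_jm_{ij}\beta_j^2,\qquad
R_i(\beta)=\frac{Y_i-\sum_jX^G_{ij}\beta_j-G_{i0}}{d_i(\beta)}.
\]
By Gaussian conditioning, the I-step under $\beta$ is realized by
\[
\tX_{ij}=X^G_{ij}+m_{ij}\beta_jR_i(\beta),\qquad\text{and then}\qquad
(Y-\tX\beta)_i=G_{i0}+R_i(\beta).
\]
Write $d_i$, $R_i$, $X^*$ and $e_i=G_{i0}+R_i$ for the values at $\beta^*$. Given
the mask, $(X^*,e)$ has the law of $(X,\epsilon)$, and $R_i\sim N(0,2/d_i)$.

Let $b=\beta-\beta^*$ and $W_{ik}=X^*_{ik}+m_{ik}\beta^*_kR_i$. For
$\beta\in\mathcal B$, we have $(Wb)_i=\tO(K/\sqrt n)$, $\|b\|^2=\tO(K/n)$ and
$d_i(\beta)-d_i=\tO(n^{-1/2})$. Hence
\begin{equation}\label{dR}
q_i:=R_i(\beta)-R_i=-\frac{(Wb)_i+R_i\sum_km_{ik}b_k^2}{d_i(\beta)}
=-\frac{(Wb)_i}{d_i}+\tO(K/n).
\end{equation}
By the singular value bound and a union bound, every principal submatrix of
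$X^{*T}X^*/n$ of order at most $2K+1$ is within $\tO(\sqrt{K/n})$ of the identity
in operator norm. Since $W$ and $X^*$ differ only in the columns of $J$, this
gives $\|q\|=\tO(\sqrt K)$. Next,
\[
\tX_{ij}-X^*_{ij}=m_{ij}\{\beta_j^*q_i+b_jR_i(\beta)\},
\]
so $\|\tX-X^*\|_F=\tO(\sqrt K)$. The same submatrix bound therefore holds for
$\Gamma=\tX^T\tX/n$.

Define $S=\theta+n^{-1/2}\tX^T(Y-\tX\beta)$ and $U=n^{-1/2}X^{*T}e$. Expanding
the product and using (\ref{dR}) and $\|q\|^2=\tO(K)$, we get
\begin{align*}
S_j&=\theta_j+U_j-\sum_kH_{jk}(\theta_k-\theta_k^*)+\tO(K/\sqrt n),\\
H_{jk}&=\frac1n\sum_i\Big[\frac{(X^*_{ij}+m_{ij}\beta_j^*e_i)W_{ik}}{d_i}
-1\{j=k\}m_{ij}R_ie_i\Big].
\end{align*}
Given the mask, $E(X^*_{ij}R_i)=m_{ij}\beta_j^*/d_i$ and $E(e_iR_i)=1/d_i$. Hence
$H_{jk}=\mathcal I_{jk}+\tO(n^{-1/2})$, where
\[
\mathcal I_{jk}=E\Big[1\{j=k\}\frac{1-m_{1j}}{d_1}
+\frac{2m_{1j}m_{1k}\beta_j^*\beta_k^*}{d_1^2}\Big]
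\]
is the observed-data Fisher information. The matrix inside the expectation has
eigenvalues in $\{0,\,1/d_1,\,2(d_1-1)/d_1^2\}\subset[0,1]$. Its first term has
mean $(1-\gamma)\mathrm{Id}$. Its second term is positive semidefinite and
supported on $J\times J$. We conclude that
\begin{equation}\label{lin}
S-\theta^*=U+(\mathrm{Id}-\mathcal I)(\theta-\theta^*)+\tO(K/\sqrt n)
\end{equation}
coordinatewise, with $\|\mathrm{Id}-\mathcal I\|\le\gamma$. For $j\notin J$, this
reads $S_j=U_j+\gamma\theta_j+\tO(K/\sqrt n)$. Also $\|U\|_\infty\le L$ with
overwhelming probability.

\emph{Step 2: the C-step.} Let $\theta'$ be the rescaled penalized minimizer and
$\Delta=\theta'-\theta$. Up to a constant, the objective is
\[
\tfrac12\Delta^T\Gamma\Delta-\Delta^T(S-\theta)+\sum_j\pen(\theta'_j).
\]
The vector $\Delta$ has at most $2K$ nonzero entries. We also have
$\|S-\theta\|_\infty=\tO(1)$ and
$|\pen(\theta_j')-\pen(\theta_j)|\le\lambda|\Delta_j|+\lambda^2/2$. Comparison
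with $\Delta=0$ therefore gives $\|\Delta\|=\tO(\sqrt K)$. By the submatrix
bound, the objective as a function of the $j$th coordinate alone is, up to a
constant,
\[
\tfrac12\Gamma_{jj}(u-\bar S_j)^2+\pen(u),\qquad
\bar S_j=S_j+\tO(K/\sqrt n),\qquad\Gamma_{jj}=1+\tO(\sqrt{K/n}).
\]
Suppose that $j$ is selected, or that fewer than $K$ variables are selected. Then
$\theta'_j$ minimizes this function over all real $u$, and it follows that
\begin{equation}\label{sand}
\eta(S_j-\varepsilon')\le\theta'_j\le\eta(S_j+\varepsilon'),\qquad
\varepsilon'=\tO(K/\sqrt n).
\end{equation}
Indeed, for the $L_0$ penalty, $\theta_j'$ is $\bar S_j$ hard thresholded at
$\lambda/\sqrt{\Gamma_{jj}}$. For the other penalties, $u^2/2+\pen(u)$ is
strictly convex. The first-order condition then gives
$\Gamma_{jj}|\bar S_j-\theta_j'|\le\lambda$ and
$\theta'_j=\eta\big(\bar S_j+(\Gamma_{jj}-1)(\bar S_j-\theta_j')\big)$.

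A refit keeps the support and lowers the quadratic part of the objective. So the
refitted vector also lies within $\tO(\sqrt K)$ of $\theta$. Its normal equations
show that each selected coordinate equals $S_j+\tO(K/\sqrt n)$. Thus
(\ref{sand}) holds for the refitted vector with $\eta$ equal to hard
thresholding.

\emph{Step 3: comparison chains.} Fix $\varepsilon=n^{-c}$ with
$0<c<1/2-\alpha$. For large $n$, this exceeds the sum of the errors in
(\ref{lin}) and (\ref{sand}). Let $U^s$ be the vector $U$ of iteration $s$; it
does not depend on the iterates. For $j\notin J$, define
\[
\theta^\pm_{j,0}=0,\qquad
\theta^\pm_{j,s}=\eta(U_j^s+\gamma\theta^\pm_{j,s-1}\pm\varepsilon).
\]
Let $N^+_{s,w}$ count the $j\notin J$ for which $\theta_j^+$ is positive
throughout $[s-w,s]$ or $\theta_j^-$ is negative throughout it. Define
$N^-_{s,w}$ in the same way, with $\theta_j^+$ and $\theta_j^-$ interchanged.

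Suppose that the overwhelming events above and the event in (C3) hold, and that
\begin{equation}\label{cap}
N^+_{s,0}<K-|J|\qquad\text{for all }s\le t.
\end{equation}
We show by induction that $\beta^{(s)}\in\mathcal B$ and that
$\theta^-_{j,s}\le\theta_j^{(s)}\le\theta^+_{j,s}$ for $j\notin J$. Assume this
at time $s-1$. By (\ref{lin}), (\ref{sand}) and monotonicity, the two
inequalities hold at time $s$ for every selected null variable. Each such
variable is therefore counted in $N^+_{s,0}$. By (\ref{cap}), fewer than $K$
variables are selected, so (\ref{sand}) applies to every $j$, and the two
inequalities hold for all $j\notin J$. All our rules satisfy
$|\eta(x)-x|\le\lambda$, so
\[
\|\theta_J^{(s)}-\theta_J^*\|\le\gamma\|\theta_J^{(s-1)}-\theta_J^*\|+CL.
\]
The same recursion holds for each null coordinate. All these errors thus remain
$O(L)$, which completes the induction. In particular, $J$ is always selected, and
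$N^-_{t,w}\le N_{t,w}\le N^+_{t,w}$.

\emph{Step 4: reduction to independent scalar chains.} Write
$e_i^s=\bar e_i+\zeta_i^s$, where
\[
\bar e_i=\frac{Y_i-\sum_k(1-m_{ik})X_{ik}\beta_k^*}{d_i},\qquad
\zeta_i^s=\frac{(d_i-1)G^s_{i0}-\sum_{k\in J}m_{ik}\beta_k^*G^s_{ik}}{d_i}.
\]
Given the mask, these are centered normal variables with variances $1/d_i$ and
$1-1/d_i$. For $j\notin J$,
\[
U_j^s=\frac1{\sqrt n}\sum_i(1-m_{ij})X_{ij}\bar e_i
+\frac1{\sqrt n}\sum_i(1-m_{ij})X_{ij}\zeta_i^s
+\frac1{\sqrt n}\sum_im_{ij}G^s_{ij}e_i^s.
\]
Fix an integer $k$ and a set of $k$ null indices, and regard the three terms as
$k$-vectors. Reveal the variables in the following order: first the mask, $X_J$
and $\epsilon$; then the rest of $X$; then, for $s=1,2,\dots$, the columns of
$G^s$ in $J\cup\{0\}$, followed by its other columns.

Each of the vectors is revealed at its own stage, and it is centered Gaussian
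given the earlier stages. The entries of its conditional covariance matrix are
averages of $n$ independent sub-exponential variables. By (\ref{gamma}), the
three covariance matrices equal
\[
(1-\gamma)\mathrm{Id},\qquad(\gamma-\rho)\mathrm{Id},\qquad\rho\,\mathrm{Id}
\]
up to $\tO(n^{-1/2})$, and $\gamma>\rho$ because $J\ne\emptyset$. Multiply each
vector by the inverse square root of its conditional covariance, substituting an
independent standard normal vector if that matrix is singular. The resulting
vectors are exactly standard normal and mutually independent. For the $k$ chosen
indices and all $s\le t$, we thus have
\[
U_j^s=A_j+\sqrt\gamma\,\xi_{j,s}+\tO(n^{-1/2}),
\]
where the $A_j\sim N(0,1-\gamma)$ and the $\xi_{j,s}\sim N(0,1)$ are all
independent. With overwhelming probability, $\theta_j^-$ and $\theta_j^+$
therefore lie between the two chains (\ref{chain}) that are driven by $\xi_{j,s}$
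and have $A=A_j-2\varepsilon$ and $A=A_j+2\varepsilon$.

\emph{Step 5: counting.} Shifting $A$ by $\pm2\varepsilon$ multiplies its density
by $1+O(\varepsilon L)$ on the overwhelming event $|A|\le L$. So any event of
probability $\pi$ for the chain (\ref{chain}), over however many iterations, has
probability $(1+o(1))\pi+O(n^{-D})$ for the shifted chain. Apply this to the
events of being positive, or negative, throughout $[s-w,s]$. With Step 4, it
gives the factorial moments
\begin{equation}\label{fact}
E\big[N^\pm_{s,w}(N^\pm_{s,w}-1)\cdots(N^\pm_{s,w}-k+1)\big]
=(1+o(1))(pP_{s,w})^k+O(n^{-D}),
\end{equation}
for all fixed $k$ and $D$, uniformly over $w<s\le t$.

By Markov's inequality, $\PP(N^+_{s,0}\ge K-|J|)=O(n^{-k\delta})$. Taking $k$
large and summing over $s\le t$ shows that (\ref{cap}) holds with probability
tending to one. In case (i), (\ref{fact}) shows that both $N^-_{t,w}$ and
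$N^+_{t,w}$ converge to Poisson$(\Lambda)$. In case (ii), (\ref{fact}) with
$k=1,2$ and Chebyshev's inequality show that both are $(1+o_p(1))pP_{t,w}$. The
theorem now follows from Step 3.
\end{proof}

Call the algorithm \emph{selection stable} if
$\PP(\operatorname{supp}\beta^{(t)}=J)\to1$ for every deterministic sequence
$t=t_n$ that is bounded by a power of $n$.

\begin{corollary}\label{phase}
Assume (C1)--(C3), and let $\lambda^2=2r\log p$ with $r>1$.
\begin{itemize}
\item[(i)] Without refitting, the algorithm is selection stable for Lasso, for
SCAD, and for MCP with $a>a_c$.
\item[(ii)] For the $L_0$ penalty, or with refitting, it is selection stable if
and only if $r\ge\kappa^{-2}$. Let $t=\lceil p^\tau\rceil$ with $\tau>0$, and let
$e(r,\tau)$ be given by (\ref{exponent}). If $e(r,\tau)<0$, then $N_{t,0}\to_p0$.
If $0<e(r,\tau)<\alpha/\omega$, then $N_{t,w}=p^{e(r,\tau)+o_p(1)}$ for every
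fixed $w$.
\item[(iii)] For MCP with $1<a<a_c$ and no refitting, it is selection stable if
$r>\kappa_a^{-2}$. If $0<1-r\kappa_a^2<\alpha/\omega$, then
$N_{t,0}=p^{1-r\kappa_a^2+o_p(1)}$ for every polynomially bounded
$t\ge p^{rI_*}$.
\end{itemize}
\end{corollary}

\begin{proof}
Insert Theorems \ref{hard} and \ref{mcp} into Theorem \ref{reg}. In (ii), both
$p\max_{s\le t}P_s$ and $pP_{t,w}$ equal $p^{e(r,\tau)+o(1)}$. If
$r\ge\kappa^{-2}$, then $p\sup_sP_s\le Cp\bP(\kappa\lambda)\to0$. If
$1<r<\kappa^{-2}$, then $e(r,\tau)$ increases continuously from $1-r<0$ to
$1-r\kappa^2>0$ as $\tau$ grows, so it lies in $(0,\alpha/\omega)$ for some
$\tau$.
\end{proof}

\section*{References}
\begin{description}
\item[] Bouchaud, J.-P. (1992). Weak ergodicity breaking and aging in disordered
systems. {\it Journal de Physique I}, {\bf 2}, 1705--1713.
\item[] Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic
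teacher algorithm derived from the EM algorithm for the mixture problem.
{\it Computational Statistics Quarterly}, {\bf 2}, 73--82.
\item[] Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for
model selection with large model spaces. {\it Biometrika}, {\bf 95}, 759--771.
\item[] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random
matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces},
Vol.~I, 317--366. North-Holland.
\item[] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. {\it Journal of the American Statistical
Association}, {\bf 96}, 1348--1360.
\item[] Friedman, N. (1997). Learning belief networks in the presence of missing
values and hidden variables. {\it Proceedings of the 14th International
Conference on Machine Learning}, 125--133.
\item[] Harris, T.E. (1960). A lower bound for the critical probability in a
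certain percolation process. {\it Proceedings of the Cambridge Philosophical
Society}, {\bf 56}, 13--20.
\item[] Jiang, J., Nguyen, T. and Rao, J.S. (2015). The E-MS algorithm: model
selection with incomplete data. {\it Journal of the American Statistical
Association}, {\bf 110}, 1136--1147.
\item[] Kifer, Y. (1990). A discrete-time version of the Wentzell--Freidlin
theory. {\it Annals of Probability}, {\bf 18}, 1676--1692.
\item[] Labouriau, R. (2026). GraphInfer: statistical inference for decomposable
graphical models in R. arXiv:2611.17074.
\item[] Liang, F., Jia, B., Xue, J., Li, Q. and Luo, Y. (2018). An
imputation-consistency algorithm for high-dimensional missing data problems and
beyond. arXiv:1802.02251.
\item[] Nielsen, S.F. (2000). The stochastic EM algorithm: estimation and
asymptotic results. {\it Bernoulli}, {\bf 6}, 457--489.
\item[] Plackett, R.L. (1954). A reduction formula for normal multivariate
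integrals. {\it Biometrika}, {\bf 41}, 351--360.
\item[] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
{\it Journal of the Royal Statistical Society, Series B}, {\bf 58}, 267--288.
\item[] Wang, N. and Robins, J.M. (1998). Large-sample theory for parametric
multiple imputation procedures. {\it Biometrika}, {\bf 85}, 935--948.
\item[] Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2015). High dimensional
expectation-maximization algorithm: statistical optimization and asymptotic
normality. arXiv:1412.8729.
\item[] Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified
framework and statistical guarantees. arXiv:1511.08551.
\item[] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax
concave penalty. {\it Annals of Statistics}, {\bf 38}, 894--942.
\item[] Zhang, Z. and Li, Y. (2026). Substantive-model-compatible multiple
imputation for Cox regression with a diverging number of covariates.
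arXiv:2605.21757.
\end{description}

\end{document}
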